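\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\s}{\mathsf s}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Depth in the Multiscale Single-Index Model:\\ A Switching Lemma for ReLU Networks}
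\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiscale Single-Index Model (MSIM) is a convolutional network with $K$ layers and receptive field $d$, acting on a Gaussian input of dimension $D=d^K$. Backpropagation learns it at every fixed depth, but the only known lower bound on the depth it requires excludes a single hidden layer. We prove lower bounds against networks of every depth, including in the regime where $d$ is a large constant and $K$ diverges.

For every nonlinear activation and fixed $K$, a ReLU network with $L<K$ hidden layers and any width has error bounded away from zero, unless the product of its spectral norms is at least $d^{(K-L)/4}(\log d)^{-O(K)}$. Each missing layer thus costs a power of $d$. For sufficiently nonlinear activations, such as steep sigmoids, this holds uniformly in $K$. For every nonlinear activation that keeps the signal normalized across layers, explaining even one percent of the variance requires either $\Omega(K)$ layers or a norm product of at least $D^{1/4-\epsilon}$. We obtain an average-case depth hierarchy for spectrally bounded ReLU networks that extends to logarithmic depth. Together with the known SGD guarantee, we also obtain an algorithmic separation between any two fixed depths. The proof is a switching lemma: adaptive Gaussian restrictions make a ReLU network affine one layer at a time, while the target stays nonlinear.
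\end{abstract}

\tableofcontents

\section{Introduction}

Deep networks are thought to succeed because each layer builds its features from those found by the layer below. A model that turns this belief into a theorem has to meet the two requirements formulated in \cite{Bru26}: ordinary backpropagation should learn the target, and the depth that it uses should be needed. The Multiscale Single-Index Model \cite{OS21,Bru26} is a natural candidate. It coarse-grains an input of dimension $D=d^K$ through $K$ layers, each applying one filter of length $d$ to disjoint patches. For every fixed $K$, online SGD on all layers at once recovers the filters \cite{Bru26}.

Much less is known about the second requirement. The lower bound of \cite{Bru26} concerns one hidden layer, and leaves open whether two hidden layers suffice for every $K$. Its analysis also needs $K$ fixed and $d\to\infty$. The regime of a fixed receptive field and diverging depth, which is the one convolutional networks occupy, is posed there as the first open direction.

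Superpolynomial lower bounds on the size of deep networks, for regular targets and distributions, would settle long-standing problems on threshold circuits \cite{VS20}. We leave the width unrestricted, and measure a network $g$ by its \emph{spectral complexity} $B(g)$, the product of the operator norms of its layers. This quantity appears in norm-based generalization bounds \cite{BFT17}. It is at most exponential in the depth for a standard initialization with comparable widths, and for the MSIM itself.

In this work we show that, once $d$ is large, approximating the MSIM by a ReLU network with $L$ hidden layers requires
\begin{equation}\label{eq:intro}
B(g)\ \ge\ d^{(K-L)/4}\,(\log d)^{-O(K)} .
\end{equation}
This holds for every nonlinear activation when $K$ is fixed, and uniformly in $K$ under an explicit condition on the activation. Without that condition, the bound still holds uniformly in $K$ with $L$ replaced by a constant multiple of $L+1$. At a fixed receptive field, the MSIM therefore needs depth of order $\log D$, even against competitors whose spectral complexity is almost $D^{1/4}$. Sensitivity alone cannot explain this, because the Lipschitz constant of the target is only $D^{O(1/\log d)}$.

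The proof follows the plan of the depth hierarchy theorems for Boolean circuits. We reveal the input in stages, so that the unrevealed part is a Gaussian on a random affine subspace whose dimension drops by a factor $d$ at each stage. The subspaces are chosen so that the target stays nonlinear on them. On the side of the competitor, a neuron with an affine input has an undecided sign after one more stage only with probability about $d^{-1/2}$. Since the width is unbounded, many neurons do remain undecided, and their total effect is far larger than the precision that \eqref{eq:intro} demands. The main step is to show that the energy of these exceptional neurons keeps decaying, at the same rate, at every later stage. This is why the cost multiplies over the missing layers.

\paragraph{Related Works.}
Most depth separations compare one hidden layer with two \cite{ES16}. This includes those for norm-bounded networks of infinite width \cite{POW24}, and most of those in which the deeper network is trained \cite{SL22,NDL23}. Telgarsky \cite{Tel16} separates larger depths with targets that oscillate exponentially fast. Safran \cite{Saf26} proves an exponential width hierarchy between all adjacent depths with unrestricted weights, for a distribution supported at exponential radius. That proof also collapses one layer at a time. Our results are incomparable to it: we constrain the norms, but use Gaussian inputs and a learnable target.

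The closest result is due to Ren, Wang and Lee \cite{RWL26}. They give functions on the hypercube that logarithmic-depth networks learn by layerwise coordinate descent, and that networks of constant depth $L$ cannot approximate. Their lower bound assumes analytic activations, polynomial width, and layer norms at most $D^{c}$ with $c<2^{-2L-7}/L$. It rests on the high degree of the target. We allow ReLU and any width, separate adjacent depths, and exclude depths up to order $\log D$ with an exponent that does not decay with $L$. Other hierarchical targets are shown to be learnable in \cite{DPZK25,RDKL26}, and the square loss for the MSIM with $K=2$ is analyzed in \cite{DB26}.

Our strategy comes from H\aa stad's switching lemma \cite{Has86} and, above all, from Rossman, Servedio and Tan \cite{RST15}. They introduced adaptive random projections that preserve a tree-shaped target and complete to the input distribution. Anti-concentration is the standard way to simplify threshold gates under restrictions \cite{IPS97,KW16}, and was applied to ReLU circuits in \cite{MB17}. Revealing a Gaussian gradually is the idea behind stochastic localization \cite{Eld13} and the Gaussian restrictions of \cite{KM22}. Our energy recursion was suggested by the fact that $u\mapsto u_+$ is bounded on the Sobolev spaces $H^s$ for $0\le s<3/2$ \cite{BM91}. Besides textbook facts, the lower bounds use only Marton's transport inequality \cite{Mar86}.

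\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector, $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable, and $\dist$ for the corresponding distance. The letter $G$ denotes an independent standard Gaussian, and $\Rightarrow$ denotes convergence in law. Probability spaces are enlarged by fresh independent randomness whenever needed. Constants $C$ may change from line to line.

\section{Setup and Main Results}

\subsection{The Model and its Competitors}

Let $d\ge3$, $K\ge1$, $D=d^K$ and $X\sim N(0,I_D)$. We place the coordinates of $X$ on the leaves of a complete $d$-ary tree. Level $k$ has $d^{K-k}$ nodes, and the children of a node $p$ are written $(i,p)$ for $i\in[d]$. Given unit vectors $\theta_1,\dots,\theta_K\in\R^d$, the MSIM is defined by $Z^{(0)}=X$ and
\[
Y^{(k)}_p=\sum_{i=1}^d\theta_k(i)\,Z^{(k-1)}_{i,p},\qquad
Z^{(k)}_p=\phi\big(Y^{(k)}_p\big),\qquad f_\theta(X)=Z^{(K)} .
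\]
The variables on one level are iid, so we often omit $p$. The filters are deterministic unless stated otherwise.

\begin{assumption}[Activation]\label{ass:phi}
The function $\phi$ is $\Lambda$-Lipschitz and not affine, with $\E\phi(G)=0$ and $\E\phi(G)^2=1$.
\end{assumption}

\begin{assumption}[Incoherence]\label{ass:inc}
For all $k$, $\|\theta_k\|_\infty\le C_\infty\sqrt{\log d/d}$.
\end{assumption}

Both assumptions are in force throughout. When $K$ grows, we also need the signal neither to vanish nor to explode.

\begin{definition}[Calibration]
The model is \emph{$\eta$-calibrated} if $|\E Y^{(k)}|+|\Var Y^{(k)}-1|\le\eta$ for all $k\le K$.
\end{definition}

Lemma~\ref{lem:clt} shows that, for any $\eta>0$, calibration is automatic for large $d$ in two cases.
\begin{itemize}
\item[(C1)] $\phi$ is odd and $|\E[G\phi(G)\phi'(G)]|<1$. Here the threshold on $d$ does not depend on $K$.
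\item[(C2)] $K$ is fixed and $|\sum_i\theta_k(i)|\le C_\infty$ for all $k$.
\end{itemize}
Case (C1) contains the normalized $\tanh(\lambda t)$ for every $\lambda>0$, since then $0<t\phi'(t)<\phi(t)$ for $t>0$. Case (C2) is the setting of \cite{Bru26}. For fixed $K$, uniformly random filters satisfy (C2) and Assumption~\ref{ass:inc} with probability close to one when $C_\infty$ is large.

The activation enters our bounds through its noise stability $\s(\rho)=\E[\phi(G_1)\phi(G_2)]$, where $G_1,G_2$ are standard Gaussians with correlation $\rho$. By the Hermite expansion, $\s$ is increasing and strictly convex on $[0,1]$, with
\[
\s(0)=0,\qquad \s(1)=1,\qquad \s'(\rho)=\E[\phi'(G_1)\phi'(G_2)],\qquad \s'(1)>1 .
\]
We call $\phi$ \emph{supercritical at $q\in(0,1)$} if
\begin{equation}\label{eq:super}
\s'(1-q/2)-\s'(1-q)>2 .
\end{equation}
The normalized $\tanh(\lambda t)$ is supercritical for large $\lambda$. Indeed, $\s'(\rho)\to\frac2\pi(1-\rho^2)^{-1/2}$ as $\lambda\to\infty$, and this limit satisfies \eqref{eq:super} for small $q$.

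A \emph{ReLU network with $L$ hidden layers} is a function $g:\R^D\to\R$ of the form
\[
h_0(x)=x,\qquad u_\ell=A_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=(u_\ell)_+,\qquad g=A_{L+1}h_L+b_{L+1}.
\]
Its \emph{spectral complexity} is $B(g)=\prod_{\ell=1}^{L+1}\|A_\ell\|_\op$. The widths, biases and connectivity are arbitrary, and $g$ may depend on the filters.

\begin{remark}[Other architectures]\label{rem:other}
Let $\varrho$ be a Lipschitz activation whose derivative has bounded variation, such as $\tanh$, GeLU or softplus. Its piecewise linear interpolants have the form $c_0+\sum_ic_i(t-t_i)_+$ with $\sum_i|c_i|\le C_\varrho$. Splitting each $|c_i|$ evenly between an incoming and an outgoing weight, and using dominated convergence, we see that a $\varrho$-network of complexity $B$ is an $L^2$ limit of ReLU networks of the same depth and complexity at most $C_\varrho^LB$. Likewise, since $t=t_+-(-t)_+$, a residual block $h\mapsto h+A'(Ah+b)_+$ is one hidden layer of complexity at most $2+\|A\|_\op\|A'\|_\op$. Our lower bounds therefore cover these networks too. If $\phi'$ has bounded variation, the same argument approximates $f_\theta$ to any accuracy with $K$ hidden layers and $B\le C_\phi^K$.
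\end{remark}

\subsection{Main Results}

\paragraph{The cost of each missing layer.}
Our first result is the trade-off \eqref{eq:intro}.

\begin{theorem}[Depth--norm trade-off]\label{thm:layer}
For every $K$ there are $c,C,\eta,d_0>0$, depending only on $\phi,C_\infty,K$, with the following property. If $d\ge d_0$ and the model is $\eta$-calibrated, then every ReLU network $g$ with $L\le K$ hidden layers satisfies
\[
\|f_\theta-g\|_{L^2}\ \ge\ c-B(g)\,(\log d)^{CK}\,d^{-(K-L)/4}.
\]
If $\phi$ is supercritical at $q$, then $c^2$ can be any positive number below $1-2\s(1-q/2)+\s(1-q)$, and none of the constants depends on $K$.
\end{theorem}

\paragraph{Fixed receptive field and diverging depth.}
The second result is uniform in $K$ for every activation. Note that $\|f_\theta\|_{L^2}\to1$ as $d\to\infty$ and $\eta\to0$, so an error close to $1$ is that of the zero predictor.

\begin{theorem}[Logarithmic depth is necessary]\label{thm:deep}
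There is an integer $m\ge1$, depending only on $\phi$ and equal to $1$ if $\phi$ is supercritical, with the following property. For every $\epsilon\in(0,1)$ there are $k_0,C,\eta,d_0>0$, depending only on $\phi,C_\infty,\epsilon$, such that for all $d\ge d_0$, all $K$, every $\eta$-calibrated model, and every ReLU network $g$ with $L\le(K-k_0)/m$ hidden layers,
\[
\|f_\theta-g\|_{L^2}\ \ge\ 1-\epsilon-B(g)\,(\log d)^{CK}\,d^{-(K-mL-k_0)/4}.
\]
\end{theorem}

Here $(\log d)^{CK}=D^{C\log\log d/\log d}$. So fix $\epsilon>0$, fix a large enough $d$, and let $K\to\infty$. A network with $o(K)$ layers that explains one percent of the variance then has $B(g)\ge D^{1/4-\epsilon}$. If its layer norms are bounded by a constant chosen before $d$, it needs at least $(1-\epsilon)K/m$ layers.

\paragraph{A depth hierarchy for ReLU networks.}
With a piecewise linear activation, the target is itself a ReLU network.

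\begin{corollary}[Average-case hierarchy]\label{cor:hier}
There are absolute constants $C,d_0$ such that, for all $d\ge d_0$ and $K\ge1$, some ReLU network $f$ on $D=d^K$ inputs has $K$ hidden layers, at most $CD$ nonzero weights, $B(f)\le C^K$, and the following property. Every ReLU network $g$ with $L\le K$ hidden layers and $\|f-g\|_{L^2}^2\le0.99\,\|f\|_{L^2}^2$ has
\[
B(g)\ \ge\ d^{(K-L)/4}(\log d)^{-CK}.
\]
\end{corollary}

Adjacent depths are separated by a power of $d$ as long as $K\le c\log d/\log\log d$ for a small constant $c$. This allows $K$ of order $\sqrt{\log D/\log\log D}$. Depths $K$ and $(1-\epsilon)K$ are separated by a power of $D$ for $K$ up to order $\log D$.

\paragraph{Algorithmic separation.}
For the learning side we quote \cite[Theorem~6.1 and Section~6.8]{Bru26}. Fix $K\ge2$ and a normalized smooth activation with bounded derivatives and $\E\phi'(G)\ne0$. Draw the true filters and the initial student filters $\tilde\theta_k$ independently and uniformly. Then, with probability bounded below as $d\to\infty$, online spherical SGD on the correlation $\E[f_\theta f_{\tilde\theta}]$, with one step size for all layers, reaches $\min_k\langle\tilde\theta_k,\theta_k\rangle=1-o(1)$ after $\widetilde O(d^{K-1})$ samples. Only the next corollary uses this result.

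\begin{corollary}[Separation at every fixed depth]\label{cor:sgd}
Fix $K\ge2$ and $\epsilon>0$, let $\phi$ be the normalized $\tanh$, and draw the filters uniformly. There is $c_K>0$ such that, as $d\to\infty$:
\begin{itemize}
\item with probability at least $c_K$, SGD at depth $K$ reaches $L^2$ error $o(1)$ from $\widetilde O(d^{K-1})$ samples;
\item with probability $1-o(1)$, every ReLU or $\tanh$ network with $L<K$ hidden layers and spectral complexity at most $d^{(K-L)/4-\epsilon}$ has $L^2$ error at least $c_K$.
\end{itemize}
\end{corollary}

\section{A Switching Lemma for ReLU Networks}\label{sec:switch}

This section does not involve the MSIM, and all of its constants are universal.

\subsection{Adaptive Gaussian Restrictions}

\begin{definition}\label{def:restr}
A \emph{restriction} of dimension $N$ is a representation $X=x+Vz$, where $x\in\R^D$ and $V\in\R^{D\times N}$ are measurable for a $\sigma$-field $\cF$, and $z\sim N(0,I_N)$ is independent of $\cF$. We denote by $\cA$ the space of square-integrable variables $c_0+\langle c,z\rangle$ with $\cF$-measurable $c_0$ and $c$.

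Let $\Delta\ge3$ and $\Gamma\ge1$. A restriction $(\cF',x',V',z')$ of dimension $N/\Delta$ is a \emph{$(\Delta,\Gamma)$-refinement} of the first if $\cF\subset\cF'$ and $V'=VU$, where $U$ is $\cF'$-measurable, $\|U\|_\op\le1$, and
\begin{equation}\label{eq:spread}
\E\big[\|U^\top a\|^n\,\big|\,\cF\big]^{1/n}\le\Gamma\sqrt{n/\Delta}\;\|a\|
\end{equation}
for all real $n\ge2$ and all $\cF$-measurable $a\in\R^N$.
\end{definition}

Condition \eqref{eq:spread} says that the new subspace favors no direction that was known beforehand. It allows $U$ to be strongly correlated with $z$, which is what will preserve the target.

\begin{theorem}[Switching lemma]\label{thm:switch}
Let $(\cF_j,x_j,V_j,z_j)$, $1\le j\le J$, be restrictions of dimensions $N_j$, with $\|V_1\|_\op\le1$, each a $(\Delta,\Gamma)$-refinement of the previous one. Every ReLU network $g$ with $L\le J$ hidden layers satisfies
\[
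\dist\big(g(X),\cA_J\big)\le B(g)\sqrt{N_J}\,\big(C\Gamma^4\log^2\Delta\big)^{J}\,\Delta^{-(J-L)/4}.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:switch}}

We attach two energies to each neuron. We then bound the effect of one ReLU and of one refinement on them, and solve the resulting recursion.

\paragraph{Two energies.}
Let $u:\R^D\to\R$ be Lipschitz. Since $X$ has a density, $u$ is almost surely differentiable at $X$, and $\nabla u_+=\one_{\{u>0\}}\nabla u$ there. Put
\[
M_j=V_j^\top\nabla u(X),\qquad a_j=\E[M_j\mid\cF_j],\qquad \mu_j=\E[u(X)\mid\cF_j].
\]
Thus $M_j$ is the gradient of $z\mapsto u(x_j+V_jz)$ at $z_j$. Write $V_{j+1}=V_jU_j$, set $U_J=0$, and let
\[
\tn{v}_j^2=\|v\|^2+\Delta\|U_j^\top v\|^2,\qquad
\Phi(r,y)=\frac{r^4}{\max(r,|y|)^2},\qquad \Phi(0,0)=0 .
\]
The two energies are
\[
\cE_j(u)=\frac1{N_j}\,\E\tn{M_j-a_j}_j^2,\qquad\qquad
\cW_j(u)=\frac1{N_j}\,\E\,\Phi(\|a_j\|,\mu_j).
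\]
The first measures how far $u$ is from affine on the $j$th subspace, with extra weight on the directions that the next subspace selects. The second counts the squared slope of $u$, discounted when its sign is already decided. For vector-valued $u$, we sum both energies over the coordinates.

The function $\Phi$ is nondecreasing in $r$, with $\Phi(r,y)\le r^2$ and $\Phi(2r,y)\le16\Phi(r,y)$. Considering the larger of $r$ and $r'$ gives
\begin{equation}\label{eq:Phi}
\Phi(r+r',y)\le16\,\Phi(r,y)+4r'^2 .
\end{equation}

\paragraph{A small-ball estimate.}
Until the end of the proof of Lemma~\ref{lem:refine}, we fix $j$, drop it from $M_j,a_j,\mu_j,U_j,z_j$, and compute conditionally on $\cF_j$. We write $u$ for $u(X)$, and set
\[
\delta^2=\E\|M-a\|^2,\qquad \Phi_0=\Phi(\|a\|,\mu),\qquad \cB=\{|u-\mu|\ge|\mu|/2\}.
\]
By the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:poinc}
u=\mu+\langle a,z\rangle+R,\qquad \E R^2\le\delta^2 .
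\end{equation}
This implies
\begin{equation}\label{eq:tail}
\|a\|^2\,\PP(\cB)^{1/2}\le C\big(\Phi_0+\delta\sqrt{\Phi_0}\big)\le C(\Phi_0+\delta^2).
\end{equation}
Indeed, \eqref{eq:tail} is trivial if $|\mu|\le\|a\|$. Otherwise $\Phi_0=\|a\|^4/\mu^2$, and Markov's inequality for $\langle a,z\rangle^4$ and for $R^2$ gives $\PP(\cB)\le C(\|a\|^4/\mu^4+\delta^2/\mu^2)$.

In the next lemma, the coefficient of $\delta^2$ stays bounded as $t\to0$. This is what keeps the exponent in Theorem~\ref{thm:switch} from degrading with depth.

\begin{lemma}[Small balls]\label{lem:ball}
For $0<t\le\|a\|$,
\[
\frac{\|a\|^2}{t^2}\,\E\,\Phi(t,u)\le C\Big(\frac{t}{\|a\|}\,\Phi_0+\delta^2\Big).
\]
\end{lemma}

\begin{proof}
Let $w(y)=\Phi(t,y)/t^2=\min(1,t^2/y^2)$ and $F(y)=\int_\mu^yw$, so that $|F|\le4t$. We have $\|a\|^2\le2\langle M,a\rangle+\|M-a\|^2$, because the right side equals $\|M\|^2+\|a\|^2$. Multiply by $w(u)\in[0,1]$ and use Gaussian integration by parts:
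\[
\|a\|^2\,\E w(u)\le2\,\E\big[F(u)\langle a,z\rangle\big]+\delta^2\le2\|a\|\,\|F(u)\|_{L^2}+\delta^2 .
\]
If $|\mu|\le\|a\|$, then $\Phi_0=\|a\|^2$ and the bound $|F|\le4t$ finishes the proof.

Suppose that $|\mu|>\|a\|$. Outside $\cB$ we have $|F(u)|\le4t^2|u-\mu|/\mu^2$, and \eqref{eq:poinc} gives $\|u-\mu\|_{L^2}\le\|a\|+\delta$. Using \eqref{eq:tail} and $t\le\|a\|<|\mu|$,
\[
\|a\|\,\|F(u)\|_{L^2}\le4t\|a\|\,\PP(\cB)^{1/2}+\frac{4t^2\|a\|(\|a\|+\delta)}{\mu^2}
\le C\frac{t}{\|a\|}\big(\Phi_0+\delta\sqrt{\Phi_0}\big).
\]
We conclude with $\delta\sqrt{\Phi_0}\le\Phi_0+\delta^2$.
\end{proof}

\paragraph{One ReLU and one refinement.}
Let $Q=C_0\Gamma^4\log^2\Delta$, with $C_0$ a sufficiently large universal constant.

\begin{lemma}[One ReLU]\label{lem:relu}
For $j\le J$, we have $\cE_j(u_+)\le Q\,\big(\cE_j(u)+\cW_j(u)\big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:spread}, every $\cF_j$-measurable vector $v$ satisfies
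\begin{equation}\label{eq:four}
\big(\E\tn v^4\big)^{1/2}\le C\Gamma^2\|v\|^2 .
\end{equation}
Let $M^+=\one_{\{u>0\}}M$ and $c=\one_{\{\mu>0\}}a$. The two indicators agree outside $\cB$, so $\tn{M^+-c}\le\tn{M-a}+\one_\cB\tn a$. By Cauchy--Schwarz, \eqref{eq:four} and \eqref{eq:tail},
\[
\E\tn{M^+-c}^2\le2\,\E\tn{M-a}^2+C\Gamma^2(\Phi_0+\delta^2).
\]
It remains to replace $c$ by $a^+=\E M^+$. By \eqref{eq:four} and Jensen's inequality, $\E\tn{a^+-c}^2\le C\Gamma^2\,\E\|M^+-c\|^2$. Since $\delta^2\le\E\tn{M-a}^2$, we obtain
\[
\E\tn{M^+-a^+}^2\le C\Gamma^4\big(\E\tn{M-a}^2+\Phi_0\big).
\]
Average over $\cF_j$ and divide by $N_j$.
\end{proof}

\begin{lemma}[One refinement]\label{lem:refine}
For $j<J$, we have $\cW_{j+1}(u)\le Q\,\big(\Delta^{-1/2}\,\cW_j(u)+\cE_j(u)\big)$.
\end{lemma}

\begin{proof}
Consider the $\cF_{j+1}$-measurable quantities
\[
r=\|U^\top a\|,\qquad r'=\E\big[\|U^\top(M-a)\|^2\mid\cF_{j+1}\big]^{1/2},\qquad\rho=r+r'.
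\]
Since $M_{j+1}=U^\top M$, we have $\E[\|M_{j+1}\|^2\mid\cF_{j+1}]\le\rho^2$, and in particular $\|a_{j+1}\|\le\rho$. By the Poincar\'e and Chebyshev inequalities, $|u-\mu_{j+1}|\le2\rho$ with probability at least $3/4$ given $\cF_{j+1}$. On this event $\Phi(\rho,\mu_{j+1})\le9\,\Phi(\rho,u)$. Together with \eqref{eq:Phi}, this gives
\begin{equation}\label{eq:reduce}
\E\,\Phi(\|a_{j+1}\|,\mu_{j+1})\le12\,\E\,\Phi(\rho,u)\le C\,\E\,\Phi(r,u)+\frac C\Delta\,\E\tn{M-a}^2 .
\end{equation}

We now bound $\E\Phi(r,u)$, assuming $a\ne0$ since otherwise it vanishes. Set
\[
\Gamma_0=2e\Gamma\sqrt{\log\Delta},\qquad t=\min\big(1,\Gamma_0\Delta^{-1/2}\big)\|a\|.
\]
We always have $r\le\|a\|$, so \eqref{eq:spread} with $n=4\log\Delta$ gives $\PP(r>t)\le\Delta^{-4}$. By monotonicity of $\Phi$ and Lemma~\ref{lem:ball},
\[
\Delta\,\E\big[\Phi(r,u)\one_{\{r\le t\}}\big]\le\Gamma_0^2\,\frac{\|a\|^2}{t^2}\,\E\,\Phi(t,u)
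\le C\Gamma_0^3\big(\Delta^{-1/2}\Phi_0+\delta^2\big).
\]
For the remaining part, note that $\Phi(r,u)\le\|a\|^2$ always, and that $\Phi(r,u)\le4\Phi_0$ outside $\cB$. By Cauchy--Schwarz and \eqref{eq:tail},
\[
\Delta\,\E\big[\Phi(r,u)\one_{\{r>t\}}\big]\le4\Delta^{-3}\Phi_0+\Delta^{-1}\|a\|^2\,\PP(\cB)^{1/2}
\le C\Delta^{-1}(\Phi_0+\delta^2).
\]
Insert both bounds in \eqref{eq:reduce}, average over $\cF_j$, and divide by $N_{j+1}=N_j/\Delta$.
\end{proof}

\paragraph{The recursion over layers.}
By homogeneity of the ReLU, we may assume that $\|A_\ell\|_\op\le1$ for $\ell\le L$ and $\|A_{L+1}\|_\op=B(g)$. Put $e_{\ell,j}=\cE_j(h_\ell)$ and $w_{\ell,j}=\cW_j(u_\ell)$.

The energy $\cE_j(h)$ is built from Frobenius norms of matrices whose rows are indexed by the coordinates of $h$. Hence $\cE_j(Ah+b)\le\|A\|_\op^2\,\cE_j(h)$. Summing Lemmas~\ref{lem:relu} and~\ref{lem:refine} over the neurons of layer $\ell$ gives
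\[
e_{\ell,j}\le Q\,(e_{\ell-1,j}+w_{\ell,j}),\qquad
w_{\ell,j+1}\le Q\,\big(\Delta^{-1/2}w_{\ell,j}+e_{\ell-1,j}\big).
\]
The input layer is linear, so $e_{0,j}=0$. Each map $u_\ell$ is $1$-Lipschitz, so its Jacobian in $z_1$ has squared Frobenius norm at most $N_1$, and $w_{\ell,1}\le1$. Induction on $\ell$, and on $j$ for each $\ell$, now yields
\[
w_{\ell,j}\le(2Q)^{\ell+j-2}\Delta^{(\ell-j)/2},\qquad
e_{\ell,j}\le(2Q)^{\ell+j-1}\Delta^{(\ell-j)/2}.
\]
Finally, \eqref{eq:poinc} applied to $g$ gives $\dist(g(X),\cA_J)^2\le N_J\,\cE_J(g)\le N_JB(g)^2e_{L,J}$. Since $L\le J$, this proves Theorem~\ref{thm:switch}. \qed

\section{Restrictions that Preserve the Target}\label{sec:target}

We now construct refinements along which the MSIM stays nonlinear. Constants in this section may depend on $\phi$, on $C_\infty$ and on the numbers $q_j$ introduced below. They never depend on $d$, $K$, the level or the filters. Limits are taken along arbitrary sequences of models and levels, so they are uniform in $K$.

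\subsection{Gaussianity of the Preactivations}

\begin{lemma}\label{lem:clt}
Let $d$ be large, and suppose that $\Var Y^{(l)}\le2$ for all $l\le k$. Then $\E(Y^{(k)}-\E Y^{(k)})^4\le24$. Along any sequence with $d\to\infty$ on which the mean and variance of $Y^{(k)}$ converge, $Y^{(k)}$ converges in law to the corresponding Gaussian. Moreover, under (C1) or (C2), for any $\eta>0$ the model is $\eta$-calibrated once $d$ is large, uniformly in $K$ under (C1).
\end{lemma}

\begin{proof}
Let $\nu_l$ be the centered fourth moment of $Y^{(l)}$, so that $\nu_1=3$. Comparison with an independent copy shows that the centered fourth moment of $Z^{(l)}$ is at most $16\Lambda^4\nu_l$. Hence
\[
\nu_{l+1}\le12+16\Lambda^4\|\theta_{l+1}\|_\infty^2\,\nu_l ,
\]
and $\nu_l\le24$ by induction. Lyapunov's central limit theorem gives the convergence in law.

Under (C1) all means vanish by symmetry. Let $\mathsf v(v)=\E\phi(\sqrt vG)^2$. Then $\mathsf v(1)=1$ and $|\mathsf v'(1)|=|\E[G\phi(G)\phi'(G)]|<1$, so $\mathsf v$ maps $[1-\eta,1+\eta]$ into its interior for small $\eta$. While the variances stay in this interval, the first part gives $\Var Y^{(k+1)}=\mathsf v(\Var Y^{(k)})+o(1)$, uniformly in $k$. For large $d$ they therefore never leave it.

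Under (C2), induction over the finitely many levels gives $\E Y^{(k+1)}=\E Z^{(k)}\sum_i\theta_{k+1}(i)\to0$ and $\Var Y^{(k+1)}=\Var Z^{(k)}\to1$.
\end{proof}

We will use the following consequence. Consider $\eta$-calibrated models with $d\to\infty$ and $\eta\to0$. Fix $q\in(0,1)$, and suppose that $Y^{(k)}=b+\sqrt q\,t+R$, where $t\sim N(0,1)$ is independent of $b$ and $\|R\|_{L^2}\to0$. Dividing characteristic functions gives
\begin{equation}\label{eq:deconv}
b\Rightarrow N(0,1-q).
\end{equation}

\subsection{Moving a Restriction up the Tree}

All our restrictions come from one operation, which we call \emph{splitting}. Suppose that $z\sim N(\mu,\Sigma)$ given $\cG$, and that $U$ is $\cG$-measurable with $UU^\top\preceq\Sigma$. Then we can write $z=y+Ut$, with $t$ standard Gaussian and independent of $(\cG,y)$. To do so, take $y\sim N(\mu,\Sigma-UU^\top)$ and $t$ independent given $\cG$, and sample them from their conditional law given $y+Ut=z$. We always do this separately below each node, so that disjoint subtrees remain iid.

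\begin{definition}
A restriction is \emph{local at level $k$} if $z$ is indexed by the nodes $p$ of level $k$, column $p$ of $V$ is supported on the leaves below $p$, and $\cF$ is generated by iid random elements, one for each $p$, which determine the entries of $x$ and $V$ below $p$ by a common rule. Then $Y^{(k)}_p$ depends on $z$ only through $z_p$, and we call $S_p=\partial Y_p^{(k)}/\partial z_p$ its \emph{slope}. The restriction is \emph{$(q,\delta)$-faithful} if $\|S_p-\sqrt q\|_{L^2}\le\delta$.
\end{definition}

For every $q\in(0,1)$ there is a $(q,0)$-faithful restriction at level $1$ with $\|V\|_\op\le1$. Indeed, $Y^{(1)}=WX$ for a matrix $W$ with orthonormal rows, and we may split $X$ along $V=\sqrt q\,W^\top$.

Two maps describe how the squared slope changes from one level to the next:
\[
\mathsf C(q)=\frac q2\,\big[\s'(1-q/2)-\s'(1-q)\big],\qquad
\mathsf F(q)=q\,\s'(1-q).
\]
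Both are positive on $(0,1)$. The first corresponds to a centered step, which supplies the randomness needed in \eqref{eq:spread}. The second corresponds to a free step, which supplies none but amplifies small slopes. We say that $q'$ is \emph{reachable from $q$ in $m$ steps} if there are $q=q_0,q_1,\dots,q_m=q'$ in $(0,1)$ with
\begin{equation}\label{eq:reach}
q_1<\mathsf C(q_0),\qquad q_{j+1}<\mathsf F(q_j)\quad(1\le j<m).
\end{equation}

\begin{proposition}[Faithful refinement]\label{prop:block}
Let $q'$ be reachable from $q$ in $m$ steps. There are $\delta,\eta,d_0,C>0$ with the following property. If $d\ge d_0$ and the model is $\eta$-calibrated, then every $(q,\delta)$-faithful restriction at a level $k\le K-m$ has a $\big(d^m,\,C(\log d)^{m/2}\big)$-refinement that is local at level $k+m$ and $(q',d^{-1/13})$-faithful.
\end{proposition}

\begin{proof}
We first follow the gradient of the target through $m$ levels. We then correct the resulting directions slightly, so that \eqref{eq:spread} holds exactly. Throughout, $\delta\le1/2$.

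\medskip\noindent\textbf{Step 1: Setting noise aside.}
Let $\sigma=d^{-1/12}$ and write $z=\sqrt{1-\sigma^2}\,t_0+\sigma\zeta$, where $t_0$ and $\zeta$ are standard Gaussian and $\cF,t_0,\zeta$ are independent. The vector $\zeta$ is left untouched until Step~4.

Starting from $\cG_0=\cF$, we will construct increasing $\sigma$-fields $\cG_j$ and standard Gaussian vectors $t_j$ indexed by level $k+j$. They will be such that $\cG_j,t_j,\zeta$ are independent, and
\[
t_j=y_j+U_jt_{j+1}\qquad\text{with $y_j,U_j$ measurable for $\cG_{j+1}$.}
\]
For a node $p$ of level $k+j$, write $Y=Y_p^{(k+j)}$ and $t=t_j(p)$, and let
\[
b=\E[Y\mid\cG_j],\qquad S^{(j)}=\partial Y/\partial t,\qquad \delta_j=\|S^{(j)}-\sqrt{q_j}\|_{L^2}.
\]
In particular $\delta_0\le\delta+\sigma$. The filters are unit vectors and $\E S_p^2\le4$ at level $k$, so the chain rule gives
\begin{equation}\label{eq:grad}
\E\|\nabla_zY\|^2\le4\Lambda^{2j}.
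\end{equation}
The Poincar\'e inequality in $(t,\zeta)$ then yields
\begin{equation}\label{eq:affine}
Y=b+\sqrt{q_j}\,t+R,\qquad \|R\|_{L^2}\le\delta_j+C\sigma .
\end{equation}

\medskip\noindent\textbf{Step 2: Climbing one level.}
Split $t=\alpha t'+\beta t''$ into independent standard Gaussians, with $\alpha=\beta=1/\sqrt2$ if $j=0$, and $(\alpha,\beta)=(0,1)$ if $j\ge1$. Define
\[
\psi=\E_G\Big[G\,\phi\big(b+\sqrt{q_j}(\alpha t'+\beta G)\big)\Big]
=\beta\sqrt{q_j}\;\E_G\,\phi'\big(b+\sqrt{q_j}(\alpha t'+\beta G)\big).
\]
The \emph{multiplier} of the node is $\chi=\psi-\E[\psi\mid b]$ if $j=0$, and $\chi=\psi$ if $j\ge1$. It is a continuous function of $(b,t')$, bounded by $2\Lambda$. Set
\[
\omega^2=\E\chi^2=\E[\chi\psi],\qquad T=\beta\,\chi\,\phi'(Y)\,S^{(j)} .
\]
If $b\sim N(0,1-q_j)$, then $\E\psi^2=\beta^2q_j\,\s'(1-\beta^2q_j)$ and $\E\big[\E[\psi\mid b]^2\big]=\beta^2q_j\,\s'(1-q_j)$. Hence, by \eqref{eq:deconv} and \eqref{eq:affine}, as $d\to\infty$ and $\eta,\delta_j\to0$, the number $\omega^2$ tends to $\mathsf C(q_0)$ if $j=0$ and to $\mathsf F(q_j)$ otherwise. Integration by parts in $t''$ and \eqref{eq:affine} give
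\[
\E T=\E[\chi\,t''\phi(Y)]=\omega^2+O(\delta_j+\sigma).
\]
The inequalities in \eqref{eq:reach} are strict. So if $\eta,\delta_j$ are small and $d$ is large, then $\omega^2\ge q_{j+1}$, and $\tau:=\sqrt{q_{j+1}}\,\omega/\E T$ lies in $(0,1)$.

For a node $p$ of the next level, write $\theta=\theta_{k+j+1}$ and set
\[
n_p^2=\sum_i\theta(i)^2\chi_{i,p}^2,\qquad
U_j\big((i,p),p\big)=\beta\tau\,\frac{\theta(i)\,\chi_{i,p}}{\max(\omega,n_p)},
\]
with all other entries of $U_j$ equal to zero. Given $\cG_j$ and the variables $t'$, the vector $t_j$ has covariance $\beta^2I\succeq U_jU_j^\top$. Splitting defines $y_j$ and $t_{j+1}$, and we let $\cG_{j+1}$ be generated by $\cG_j$, the variables $t'$ and $y_j$. By the chain rule,
\[
S_p^{(j+1)}=\frac{\tau}{\max(\omega,n_p)}\sum_i\theta(i)^2\,T_{i,p}.
\]
The children of $p$ are iid, and $\sum_i\theta(i)^4\le\|\theta\|_\infty^2$. Thus the sum is within $C\|\theta\|_\infty$ of $\E T$ in $L^2$, and $n_p^2$ is within $C\|\theta\|_\infty$ of $\omega^2$. Since $|\max(\omega,n_p)^{-1}-\omega^{-1}|\le|n_p^2-\omega^2|/\omega^3$, we obtain
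\begin{equation}\label{eq:contract}
\delta_{j+1}\le C\sqrt{\log d/d}.
\end{equation}
This bound does not involve $\delta_j$, so errors do not accumulate. For small $\delta,\eta$ and large $d$, the step can be carried out for $j=0,\dots,m-1$.

\medskip\noindent\textbf{Step 3: Decoupling the multipliers.}
Fix a node of level $k+m$, and let $v\in\R^{d^m}$ be the corresponding column of $U_0\cdots U_{m-1}$, indexed by the descendants $i$ at level $k$. With $\Theta=\theta_{k+1}\otimes\cdots\otimes\theta_{k+m}$ and $\pi(i)$ the parent of $i$, it has the form
\[
v_i=\Theta_i\,c_{\pi(i)}\,\chi_i,\qquad |c_{\pi(i)}|\le C,\qquad \|v\|\le1 .
\]
Given $\cF$, the level-$k$ multipliers $\chi_i$ are independent, centered and bounded. The coefficients $c$ depend on them, but there are only $d^{m-1}$ such coefficients. Round these to multiples of $1/d$, and call the result $\tilde c$. The mutual information then satisfies $I(\chi;\tilde c\mid\cF)\le Cd^{m-1}\log d$.

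Marton's inequality \cite{Mar86} states that a product measure $P$ on $n$ coordinates and any measure $P'$ have a coupling with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(P'\|P)/2}$. The coupling is explicit: it is maximal coordinate by coordinate. Apply it with $P$ the law of $\chi$ given $\cF$, and $P'$ its law given $(\cF,\tilde c)$. Using fresh randomness, we obtain a vector $\tilde\chi$ whose law given $(\cF,\tilde c)$ is $P$. By Jensen's inequality,
\[
\E\,\#\{i:\tilde\chi_i\ne\chi_i\}\le Cd^m\sqrt{\log d/d}.
\]
Put $\tilde v_i=\Theta_i\tilde c_{\pi(i)}\tilde\chi_i$. Since $\|\Theta\|_\infty^2\le C(\log d/d)^m$,
\begin{equation}\label{eq:close}
\E\|v-\tilde v\|^2\le C(\log d)^{m+1}d^{-1/2}.
\end{equation}
Hoeffding's inequality, applied given $(\cF,\tilde c)$, shows that for $\cF$-measurable $a$ and $n\ge2$,
\begin{equation}\label{eq:hoeff}
\E\big[|\langle\tilde v,a\rangle|^n\mid\cF\big]^{1/n}\le C\sqrt n\,(\log d/d)^{m/2}\,\|a\|.
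\end{equation}
On the event $\|v-\tilde v\|>\sigma^2$, reset $\tilde v$ to zero. This preserves \eqref{eq:hoeff}. By \eqref{eq:close}, it happens with probability at most $C(\log d)^{m+1}d^{-1/6}$.

\medskip\noindent\textbf{Step 4: The refinement.}
Let $\cG$ be generated by $\cG_m$ and the randomness of Step~3. It is independent of $(t_m,\zeta)$. Given $\cG$, the part of $z$ below our node is therefore Gaussian with covariance
\[
\Sigma=(1-\sigma^2)\,vv^\top+\sigma^2I\preceq I .
\]
If $\|v-\tilde v\|\le\sigma^2$, then $\langle\tilde v,a\rangle^2\le(1+\sigma)\langle v,a\rangle^2+(1+\sigma)\sigma^3\|a\|^2$ for all $a$. So $(1-\sigma)\tilde v\tilde v^\top\preceq\Sigma$, whether or not $\tilde v$ was reset.

Let $U$ be the matrix with columns $\sqrt{1-\sigma}\,\tilde v$, split $z=y+Uz'$ given $\cG$, and let $\cF'$ be generated by $\cG$ and $y$. This is a restriction, local at level $k+m$, with $V'=VU$ and $\|U\|_\op\le1$. The columns of $U$ have disjoint supports. Hence \eqref{eq:hoeff} and Minkowski's inequality in $L^{n/2}$ give \eqref{eq:spread}, with $\Delta=d^m$ and $\Gamma=C(\log d)^{m/2}$.

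The new slope is $S'=\sqrt{1-\sigma}\,\langle\nabla_zY,\tilde v\rangle$, while $S^{(m)}=\sqrt{1-\sigma^2}\,\langle\nabla_zY,v\rangle$. If $\tilde v$ was not reset, these differ by at most $2\sigma\|\nabla_zY\|$. If it was, then $S'=0$. By \eqref{eq:grad} and \eqref{eq:contract},
\[
\|S'-\sqrt{q'}\|_{L^2}\le\delta_m+C\sigma+C(\log d)^{(m+1)/2}d^{-1/12}\le d^{-1/13}
\]
for large $d$.
\end{proof}

\subsection{The Restricted Target is Far from Affine}

Let $\s_n$ denote the $n$-fold composition of $\s$.

\begin{proposition}\label{prop:top}
Fix $q\in(0,1)$ and an integer $r\ge0$. For an $\eta$-calibrated model and a $(q,\delta)$-faithful restriction at level $K-r$,
\[
\dist\big(f_\theta(X),\cA\big)^2\ \ge\ 1-2\,\s_{r+1}(1-q/2)+\s_{r+1}(1-q)-o(1)
\]
as $d\to\infty$ and $\eta,\delta\to0$, uniformly in $K$.
\end{proposition}

\begin{proof}
For $\rho\in[0,1]$, let $z^\rho$ be a $\rho$-correlated copy of $z$, and put $X^\rho=x+Vz^\rho$. At level $K-r$, the Poincar\'e inequality gives $Y_p=b_p+\sqrt q\,z_p+R$ with $b_p=\E[Y_p\mid\cF]$ and $\|R\|_{L^2}\le\delta$. By \eqref{eq:deconv}, the values of $Y_p$ at $X$ and $X^\rho$ converge jointly to standard Gaussians with correlation $1-q(1-\rho)$.

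These pairs are iid over $p$, with fourth moments bounded by Lemma~\ref{lem:clt}. By calibration and the bivariate Lyapunov theorem, the pair at each of the next $r$ levels is again asymptotically standard Gaussian, with $\s$ applied once more to the correlation. Therefore
\[
H(\rho):=\E[f_\theta(X)f_\theta(X^\rho)]\longrightarrow\s_{r+1}\big(1-q(1-\rho)\big).
\]
On the other hand, the Hermite expansion in $z$ given $\cF$ shows that $H(\rho)=\sum_{n\ge0}\rho^nH_n$, where $H_n\ge0$ is the expected energy in degree $n$. Hence
\[
\dist(f_\theta(X),\cA)^2=\sum_{n\ge2}H_n\ \ge\ \sum_{n\ge2}(1-2^{1-n})H_n=H(1)-2H(1/2)+H(0).\qedhere
\]
\end{proof}

\section{Depth Separation}

Both theorems follow by applying the triangle inequality
\begin{equation}\label{eq:tri}
\|f_\theta-g\|_{L^2}\ge\dist(f_\theta(X),\cA_J)-\dist(g(X),\cA_J)
\end{equation}
to the last restriction of a suitable chain.

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
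Let $q^{(1)}=1/2$ and $q^{(k+1)}=\frac12\min\big(1,\mathsf C(q^{(k)})\big)$. Each term is reachable from the previous one in one step. Start from the $(q^{(1)},0)$-faithful restriction at level $1$, and apply Proposition~\ref{prop:block} $K-1$ times. This is possible once $\eta$ is small and $d^{-1/13}$ is below the finitely many tolerances $\delta$ involved.

We obtain a chain with $J=K$, $N_J=1$, $\Delta=d$ and $\Gamma\le C\sqrt{\log d}$. Theorem~\ref{thm:switch} gives
\[
\dist(g(X),\cA_J)\le B(g)(\log d)^{CK}d^{-(K-L)/4}.
\]
Proposition~\ref{prop:top}, with $r=0$ and $q=q^{(K)}$, gives
\[
\dist(f_\theta(X),\cA_J)^2\ge1-2\s(1-q/2)+\s(1-q)-o(1).
\]
The main term is positive by strict convexity, so \eqref{eq:tri} proves the first claim.

If $\phi$ is supercritical at $q$, then $q<\mathsf C(q)$, and we may take $q^{(k)}=q$ for all $k$. Every application of Proposition~\ref{prop:block} then has the same constants, and none depends on $K$.
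\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
We first find $q$ and $m$ such that $q$ is reachable from itself in $m$ steps. If $\phi$ is supercritical at $q$, take $m=1$. In general, since $\s'(1)>1$, we can choose $q\in(0,1)$ and $\lambda$ with $1<\lambda<\s'(1-q)$. Set $q_1=\min(q,\mathsf C(q)/2)$ and $q_{j+1}=\min(q,\lambda q_j)$. As $\s'$ is increasing, this sequence satisfies \eqref{eq:reach}, and $q_m=q$ for some finite $m$.

Since $\s(\rho)<\rho$ on $(0,1)$, the iterates $\s_n(1-q/2)$ decrease to zero. Choose $r_0$ with $\s_{r_0+1}(1-q/2)\le\epsilon/4$, and let $k_0=3(r_0+m)$. For $K\ge k_0$, write
\[
K=1+(J-1)m+r,\qquad r_0\le r<r_0+m .
\]
Proposition~\ref{prop:block} gives a chain of $J$ restrictions at levels $1,1+m,\dots,K-r$, with $\Delta=d^m$, $\Gamma=C(\log d)^{m/2}$ and $N_J=d^r$. There are only $m$ possible values of $r$. So Proposition~\ref{prop:top} gives $\dist(f_\theta(X),\cA_J)\ge1-\epsilon$ for small $\eta$ and large $d$, independently of $K$.

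Finally, $mJ\ge K-r\ge mL$, so Theorem~\ref{thm:switch} applies and gives
\[
\dist(g(X),\cA_J)\le B(g)(\log d)^{CK}\,d^{\,r/2-(K-r-mL)/4}\le B(g)(\log d)^{CK}\,d^{-(K-mL-k_0)/4}.
\]
We conclude with \eqref{eq:tri}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hier}]
For the normalized activation $\sin(\lambda t)$, we have $\s(\rho)=\sinh(\lambda^2\rho)/\sinh(\lambda^2)$. Take $q=20/\lambda^2$ and let $\lambda\to\infty$. Then
\[
\s'(1-q/2)-\s'(1-q)\to\infty,\qquad 1-2\s(1-q/2)+\s(1-q)\to(1-e^{-10})^2,
\]
and $\E[G\phi(G)\phi'(G)]\to0$. So for one fixed large $\lambda$, the activation satisfies (C1) and \eqref{eq:super}, and allows $c=0.999$ in Theorem~\ref{thm:layer}.

These three conditions are strict inequalities. By dominated convergence they also hold for a sufficiently fine, odd, normalized piecewise linear interpolant $\phi$ with finitely many pieces. Let $f$ be the MSIM with this activation and $\theta_k=d^{-1/2}(1,\dots,1)$. By the construction in Remark~\ref{rem:other}, it is exactly a ReLU network with $K$ hidden layers, $O(D)$ weights and $B(f)\le C^K$. By Lemma~\ref{lem:clt}, for $d\ge d_0$ and every $K$ it is calibrated, with $\|f\|_{L^2}\le1.001$.

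Any $g$ as in the statement thus has $\|f-g\|_{L^2}\le0.996$. Theorem~\ref{thm:layer} gives $B(g)\ge0.003\,d^{(K-L)/4}(\log d)^{-CK}$, and the factor $0.003$ is absorbed by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Uniform filters satisfy Assumption~\ref{ass:inc} with $C_\infty=4$ with probability $1-o(1)$, and (C1) holds. The second claim therefore follows from Theorem~\ref{thm:layer} and Remark~\ref{rem:other}.

For the first claim, let $\tilde Z^{(k)}$ denote the features of the student. Since $\phi$ is odd, all features are centered. By independence of disjoint subtrees,
\[
\|Z^{(k)}-\tilde Z^{(k)}\|_{L^2}\le\Lambda\Big(\|\theta_k-\tilde\theta_k\|\,\|Z^{(k-1)}\|_{L^2}+\|Z^{(k-1)}-\tilde Z^{(k-1)}\|_{L^2}\Big).
\]
The overlaps $1-o(1)$ provided by \cite{Bru26} thus give $\|f_\theta-f_{\tilde\theta}\|_{L^2}=o(1)$.
\end{proof}

\section{Conclusions and Future Directions}

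We have shown that the MSIM needs its depth. At fixed $K$, each layer removed multiplies our lower bound on the spectral complexity by about $d^{1/4}$, whatever the width. At a fixed large receptive field, a constant fraction of the layers is needed to explain any constant share of the variance, unless the spectral complexity is polynomially large in $D$. Combined with \cite{Bru26}, the first statement gives, at every fixed depth, a target that backpropagation learns at that depth and that no shallower network of comparable norm approximates.

Several questions remain. We do not know whether the exponent $1/4$ is sharp, nor the best value of $m$ for weakly nonlinear activations. Our bounds constrain norms rather than size, so they say nothing about networks with $B(g)$ much larger than $D^{1/4}$. The SGD guarantee that we quote is for fixed $K$, so at diverging depth our separation concerns approximation only. Finally, the switching lemma makes no reference to the MSIM. It applies to any target that survives a chain of refinements, and it would be interesting to construct such chains for overlapping filters and for the hierarchical targets of \cite{DPZK25}.

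\end{document}
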